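# The best constant in the Bretagnolle–Huber bound for the expected $L_1$ error

Claude

*Autonomous unpublished manuscript*

### Abstract

The classical bounds on the mean integrated absolute error of piecewise linear histograms, frequency polygons and kernel estimators have the form $c\,B(f)\,n^{-2/5}$, where $B(f)=(\int\sqrt f)^{4/5}(\int|f''|)^{1/5}$. We identify the smallest $c$ that an estimator can guarantee asymptotically, uniformly over all twice continuously differentiable densities with finite $B(f)$. It is the value of a Bayes problem for Poisson processes. For estimators that must be probability densities, the best constant is the supremum of this value over a family of asymmetric losses. Both constants lie between $0.527$ and $0.773$; we do not obtain closed forms. The characterization holds in every dimension and for every integer order of smoothness, and the optimal estimators need to know neither this order nor the scale of $f$. When the binwidth is given, fixed local rules on bin counts come arbitrarily close to the first constant.

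AMS subject classification: Primary 62G07. Secondary 62C20, 62G20.

Key Words: Nonparametric density estimation. Mean integrated absolute error. Exact minimax constant. Piecewise linear histogram. Bona fide estimator. Local rule. Adaptation.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a probability measure $\mu$ with density $f$ on $\mathbb R^d$. The error of an estimator $f_n$ is $\|f_n-f\|=\int|f_n-f|$. The estimator is *bona fide* if it is always a probability density. We need two further definitions.

Fix an integer $s\ge1$ and put $\beta=s/(2s+d)$. For a nonnegative $g\in C^s(\mathbb R^d)$ and a Borel set $U$ let

$$M(g;U)=\int_Ug,\qquad A(g;U)=\int_U\sqrt g,\qquad D(g;U)=\sum_{|\alpha|=s}\int_U|\partial^\alpha g|,$$

$$J(g;U)=2\beta A(g;U)+(1-2\beta)D(g;U).$$

We omit $U$ when it is $\mathbb R^d$. Let $\mathcal F$ be the set of all densities $f\in C^s(\mathbb R^d)$ with $A(f)$ and $D(f)$ finite. The *Bretagnolle–Huber functional* is $B(f)=A(f)^{2\beta}D(f)^{1-2\beta}$. For $h>0$ and $g=nh^df(h\,\cdot)$ we have

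$$J_{n,h}(f):=\frac{J(g)}n=2\beta\frac{A(f)}{\sqrt{nh^d}}+(1-2\beta)h^sD(f),\qquad \min_hJ_{n,h}(f)=n^{-\beta}B(f).\tag{1}$$

The sets $t(i+[0,1)^d)$, $i\in\mathbb Z^d$, are called $t$-cubes, or unit cubes if $t=1$. A *local rule* $\Psi$ maps finite counting measures $\nu$ to nonnegative integrable functions and commutes with integer translations. On each unit cube $Q$, the function $\Psi(\nu)$ depends only on the counts of $\nu$ in the $b$-cubes of a window $W_Q$, which is a cube concentric with $Q$. The integer $1/b$ and the size of the window are fixed with the rule. The associated estimator is

$$f_{n,h}(x)=\frac1{nh^d}\Psi(\nu)(x/h),\qquad \nu\text{ the counting measure of }X_1/h,\dots,X_n/h.\tag{2}$$

The histogram is of this form. So is the positive part of the piecewise linear histogram (PLH) of Beirlant, Berlinet and Györfi (1999).

For $d=1$ and $s=2$, Berlinet, Hobza and Vajda (2002) bounded the expected error of generalized PLH's by a linear combination of the two terms in (1), up to smaller terms. Optimizing the binwidth gave $c\,B(f)n^{-2/5}$, with $c\approx1.09$ in the best case. They compared this constant with those of related estimators. They also stressed the value of *densitograms*, that is, of bona fide estimators computed locally from bin counts, and noted that the optimal binwidth depends on the unknown $f$. This leads to the questions treated here. What is the best possible constant? How does it change if the estimator must be local, or bona fide, or free of any knowledge of $f$?

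These questions have to be asked uniformly in $f$, because at a single density the error can be made zero. Bretagnolle and Huber (1979) and Devroye and Györfi (1985, Chapter 4) gave minimax lower bounds of order $rn^{-\beta}$ on the univariate classes $\{B(f)\le r\}$, with constants that do not match the upper bounds. Exact minimax constants are known for quadratic loss (Pinsker (1980); see Efromovich (2008) for adaptive density estimation), for the supremum norm (Korostelev and Nussbaum (1999)), and for $L_p$ losses on analytic classes (Guerre and Tsybakov (1998)). For quadratic loss on Besov bodies, Donoho and Johnstone (1998) expressed the asymptotic minimax risk through a Bayes problem, and Zhang (2005) attained it adaptively. The universal $L_1$ bandwidth selector of Devroye and Lugosi (1997) is guaranteed only within a factor 3 of the best bandwidth. We know of no earlier identification of the best constant for $B(f)$.

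A Gaussian approximation is not available on the classes $\{B(f)\le r\}$. Regions with about one observation per bin can contribute to the error as much as the bulk of the density does. We therefore work with Poisson processes. The main step cuts space into blocks, fixes the density near the cuts by a pilot estimate, and solves a minimax problem in each block. The values of these problems are unknown, but their sum is never positive (Lemma 5), and this is all that is needed.

Section 2 states the results. Section 3 gives numerical bounds for $d=1$, $s=2$. Section 4 contains the proofs of the theorems.

## 2 Best constants for expected errors

Let $\mathcal G$ be the set of nonnegative $C^s$ functions with compact support. A *prior* is a probability measure with finite support. For $|\tau|<1$ put

$$\rho_\tau(y)=|y|+\tau y .$$

Suppose that $g$ is drawn from a prior $\pi$ and a Poisson process with intensity $g$ is observed. The Bayes risk is

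$$r_\tau(\pi)=\inf_\delta E\int\rho_\tau(\delta-g),$$

where $\delta$ ranges over nonnegative estimators of $g$. Define

$$\gamma(\tau)=\sup_\pi\frac{r_\tau(\pi)}{E_\pi J(g)},\qquad\gamma=\gamma(0),\qquad\gamma^*=\sup_{|\tau|<1}\gamma(\tau),\tag{3}$$

the first supremum being over priors on $\mathcal G$ not concentrated at $0$. These constants depend on $s$ and $d$.

**Lemma 1.** We have $0<\gamma\le\gamma^*\le2\gamma<\infty$.

**Proof.** A prior charging two distinct functions has positive Bayes risk, since the empty configuration is possible under both. The inequality $\gamma^*\le2\gamma$ follows from $\rho_\tau\le2\rho_0$. Finiteness follows from the elementary bound (10) below. ■

The main result is the following.

**Theorem 1.** For all integers $s,d\ge1$,

$$\lim_{n\to\infty}n^\beta\inf_{f_n}\sup_{f\in\mathcal F}\frac{E\|f_n-f\|}{B(f)}=\gamma .$$

If the infimum is restricted to bona fide estimators, the limit exists and equals $\gamma^*$. In each of the two cases there is one sequence of estimators, depending only on $d$, that attains the limit for every $s$.

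The second result says that locality costs nothing in the first constant.

**Theorem 2.** For every $\varepsilon>0$ there are a local rule and an integer $n_0$ such that the estimator (2) satisfies

$$E\|f_{n,h}-f\|\le(\gamma+\varepsilon)\Big(2\beta\frac{\int\sqrt f}{\sqrt{nh^d}}+(1-2\beta)h^sD(f)\Big)\tag{4}$$

for all $f\in\mathcal F$, $h>0$ and $n\ge n_0$. No family of estimators $f_{n,h}$, local or not, has this property with a constant smaller than $\gamma$.

Let $R_n(r)$ be the minimax expected error over $\{f\in\mathcal F:B(f)\le r\}$. Let $r_0$ be the infimum of $B$ over the compactly supported members of $\mathcal F$. Theorem 1 and Lemma 3 below give the next statement.

**Corollary 1.** For every $r>r_0$,

$$\gamma\,(r-r_0)\le\liminf_{n\to\infty}n^\beta R_n(r)\le\limsup_{n\to\infty}n^\beta R_n(r)\le\gamma\, r .$$

For bona fide estimators the same holds with $\gamma^*$.

**Remark 1.** For $d=1$, $s=2$, inequality (4) has the shape of the upper bound in Theorem 1 of Berlinet, Hobza and Vajda (2002). It has no remainder term, does not require bounded support, and its constant is optimal up to $\varepsilon$. The rule comes from a minimax theorem, and the number of bins it reads depends on $\varepsilon$. We make no claim about computing it efficiently.

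**Remark 2.** The ratio $\gamma^*/\gamma$ is the exact asymptotic price of being bona fide. The parameter $\tau$ is a Lagrange multiplier for unit mass; nonnegativity is free. We do not know whether the ratio exceeds 1. For a given binwidth, our bona fide estimator mixes or rescales local rules with weights that depend on the whole sample (Lemma 7). It is therefore not a densitogram in the strict sense, and we leave open whether densitograms can approach $\gamma^*$.

## 3 Example: Twice differentiable densities on the line

In this section $d=1$ and $s=2$, so that $J=\frac45A+\frac15D$.

**Proposition 1.** For $d=1$ and $s=2$,

$$0.527<\frac2{\pi\sqrt3}\Big(\frac{15\pi^2}4\Big)^{1/10}\le\gamma\le\gamma^*\le\frac5{(1536\,e^2)^{1/5}}<0.773 .$$

**Proof.** *Upper bound.* Let $\delta(x)$ be the number of points in $[x-h/2,x+h/2]$ divided by $h$, and let $\bar g=E\delta$. Taylor's formula gives $\|\bar g-g\|\le h^2D(g)/24$. A Poisson variable $Y$ with mean $\lambda$ satisfies

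$$E|Y-\lambda|=2\lambda P(Y=\lfloor\lambda\rfloor)\le\sqrt{2\lambda/e},$$

because its point probabilities are at most $(2e\lambda)^{-1/2}$ (Barbour, Holst and Janson (1992), Appendix). Coupling Poisson variables with means $h\bar g(x)$ and $hg(x)$ monotonically, we get

$$E|\delta(x)-g(x)|\le\sqrt{2g(x)/(eh)}+|\bar g(x)-g(x)|.$$

Since $E\int\delta=\int g$, for every $\tau$

$$E\int\rho_\tau(\delta-g)\le\sqrt{2/(eh)}\,A(g)+h^2D(g)/24 .$$

Choose $h$ so that the two coefficients are in the ratio $4:1$. The right side is then $5(1536e^2)^{-1/5}J(g)$.

*Lower bound.* Take a prior on real $C^2$ functions $u$ with compact support in $(0,T)$. Let $r$ be its Bayes $L_1$ risk in the white noise model $dY=u\,dx+dW$. We claim that

$$r\le\gamma\Big(\tfrac45T+\tfrac15E\int|u''|\Big).\tag{5}$$

Apply (3) to $g=m\chi_K+\sqrt m\sum_{k=0}^{K-1}u_k(\cdot-kT)$. Here $m$ is large, the $u_k$ are independent copies of $u$, and $\chi_K\in\mathcal G$ equals 1 on $[0,KT]$ and has fixed ramps at the ends. The Bayes risk is $K\sqrt m\,r^{(m)}$, where $r^{(m)}$ is the Bayes risk for $u$ under the intensity $m+\sqrt m\,u$ on $[0,T]$. Divide by $K\sqrt m$, and let $K\to\infty$ and then $m\to\infty$.

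The finitely many likelihood ratios with respect to the constant intensity $m$ are bounded in $L_2$. By the central limit theorem they converge jointly in law to those of the white noise model. The Bayes risk is the expectation of a continuous function of these ratios with linear growth. Hence $r^{(m)}\to r$, which proves (5).

We now use Pinsker's prior. Let $G$ be the stationary Gaussian trigonometric polynomial of period $T$ whose orthonormal Fourier coefficients at frequency $\omega\ne0$ have variance $(\Omega^2/\omega^2-1)^+$. Observed in white noise, $G(x)$ has a Gaussian posterior. As $T\to\infty$, the posterior variance tends to $2\Omega/(3\pi)$, while

$$EG''(x)^2\to\frac{2\Omega^5}{15\pi},\qquad EG'(x)^2=O(1),\qquad EG(x)^2=O(T).$$

Put $u=\chi G$, where $0\le\chi\le1$ is supported in $(0,T)$, equals 1 on $[1,T-1]$ and has fixed smooth ramps. The cutoff adds $O(\sqrt T)$ to $E\int|u''|$. It gives no extra information, since an observation $dY$ of $G$ yields the observation $\chi\,dY+\sqrt{1-\chi^2}\,dW'$ of $u$.

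Inequality (5) applies to this finite-dimensional Gaussian law. To see this, truncate the pointwise loss at a fixed level, approximate the law by priors, and then remove the truncation. Dividing by $T$ and letting $T\to\infty$, we obtain

$$\Big(\frac{4\Omega}{3\pi^2}\Big)^{1/2}\le\gamma\Big(\frac45+\frac15\Big(\frac{4\Omega^5}{15\pi^2}\Big)^{1/2}\Big).$$

Take $\Omega^5=15\pi^2/4$. ■

| Estimator | Constant $c$ | Validity | Needs $f$ for tuning |
|---|---|---|---|
| Generalized PLH (Berlinet et al (2002)) | 1.092 | each fixed $f$ with bounded support | yes |
| Epanechnikov kernel (Devroye and Penrod (1984)) | 0.708 | each fixed $f$ with bounded support | yes |
| Theorem 1, bona fide case | $\gamma^*\in(0.527,\,0.773)$ | uniformly on $\mathcal F$ | no |

**Table 1.** Constants in the asymptotic bound $c\,B(f)n^{-2/5}$. Only the last row is a uniform statement, so the second row does not bound $\gamma$ or $\gamma^*$.

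## 4 Proofs of Theorems 1 and 2

The letter $C$ denotes constants depending on $s$, $d$ and any indicated subscripts. Unless stated otherwise, $g\ge0$ is an integrable $C^s$ function with $J(g)<\infty$, and $N$ is a Poisson process with intensity $g$. Functions are identified with the measures they define. We use auxiliary randomization freely. By Jensen's inequality it can be averaged out without increasing the risk, and this preserves nonnegativity and total mass.

Write $|u|_U=\sum_{|\alpha|\le s}\int_U|\partial^\alpha u|$. On a cube $U$ of side 1 or 3, every $C^s$ function $u$ admits a polynomial $P$ of total degree less than $s$ with

$$|u-P|_U\le CD(u;U),\qquad\text{and hence}\qquad|u|_U\le C\Big(\int_U|u|+D(u;U)\Big).\tag{6}$$

This is the Bramble–Hilbert lemma (Dupont and Scott (1980)).

For a finite signed measure $\nu$, define $\Pi_t\nu$ on each $t$-cube $Q$ as the polynomial of degree less than $s$ in each variable that has the same mass as $\nu$ on each of the $s^d$ equal subcubes $I$ of $Q$. For $d=1$, $s=2$ this is the PLH. By equivalence of norms,

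$$\sup_Q|\Pi_t\nu|\le Ct^{-d}\sum_I|\nu(I)|.\tag{7}$$

**Lemma 2.** For every $t$-cube $Q$,

$$\int_Q|g-\Pi_tg|\le Ct^sD(g;Q),\tag{8}$$

$$M(g;Q)\le Ct^{-d/2}\sqrt{M(g;Q)}\,A(g;Q)+Ct^sD(g;Q).\tag{9}$$

If $U$ is a union of unit cubes and $M=M(g;U)$, then

$$\min(M,\sqrt M)\le CJ(g;U),\qquad E\int_U|\Pi_1N-g|\le CJ(g;U),\tag{10}$$

$$M\le CM^\beta J(g;U)\quad\text{if }M\le1.\tag{11}$$

Finally, $\inf_{\mathcal F}B>0$.

**Proof.** The operator $\Pi_t$ reproduces polynomials of total degree less than $s$, so (6), (7) and scaling give (8). Let $H=\sup_Q|\Pi_tg|\le Ct^{-d}M(g;Q)$. On $Q$ we have $g\le\sqrt{Hg}+|g-\Pi_tg|$, which gives (9).

One of the two terms on the right of (9) is at least half of the left side. This proves the first part of (10) for one cube, and subadditivity extends it to unions. The second part follows from (7), (8) and the Poisson bound $E|Y-\lambda|\le\min(2\lambda,\sqrt\lambda)$.

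For (11), sum (9) over the $t$-cubes in $U$ with $1/t=\lceil M^{-1/(2s+d)}\rceil$. For a density, summing (9) gives $1\le Ct^{-d/2}A(f)+Ct^sD(f)$ for all $t$, so $1\le CB(f)$. ■

In particular, since $\beta<1/2$,

$$n^{-1/2}\log^2n=o\big(J_{n,h}(f)\big)\quad\text{uniformly in }f\in\mathcal F\text{ and }h>0.\tag{12}$$

**Lemma 3.** For $r>r_0$ and any estimators $f_n$,

$$\liminf_{n\to\infty}n^\beta\sup\big\{E\|f_n-f\|:f\in\mathcal F,\ J_{n,1}(f)\le rn^{-\beta}\big\}\ge\gamma\,(r-r_0).$$

If the $f_n$ are bona fide, this holds with $\gamma^*$. All densities in the supremum satisfy $B(f)\le r$.

**Proof.** The last claim follows from (1). We may assume $f_n\ge0$ and $\|f_n\|\le2$, since an estimate of larger norm is worse than $0$. Take $\tau=0$ in the first case and any $|\tau|<1$ in the second. Fix a prior $\pi$ as in (3), a compactly supported $f_0\in\mathcal F$ with $B(f_0)<r$, and $0<r'<r-B(f_0)$. Put

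$$m=n+n^{2/3},\qquad K=\lfloor r'n^{1-\beta}/E_\pi J\rfloor .$$

By (1), a dilation $g_0$ of $mf_0$ has mass $m$ and $J(g_0)=m^{1-\beta}B(f_0)$. Let $g$ be the sum of $g_0$ and $K$ independent draws from $\pi$, translated to fixed disjoint regions. The Bayes risk of this prior is $Kr_\tau(\pi)$.

Let $w=\int g\ge m$ and $f=g/w$. Then $Ew\sim n$ and $E|w-Ew|=O(\sqrt K)$. By Hoeffding's inequality, $J_{n,1}(f)\le J(g)/n\le rn^{-\beta}$ except with probability $o(1/n)$.

Except with probability $o(1/n)$, the Poisson process has at least $n$ points. Choose $n$ of them at random and put $\delta=(Ew)f_n$. Otherwise put $\delta=(Ew)f_0$. In both cases of the lemma, $\tau E\int(\delta-g)=0$. If $R$ is the supremum in the statement, then

$$Kr_\tau(\pi)\le E\|\delta-g\|\le(Ew)R+O(\sqrt K).$$

Thus $\liminf n^\beta R\ge r'r_\tau(\pi)/E_\pi J$. Take the supremum over $r'$, $f_0$, $\pi$ and $\tau$. ■

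For a union $U$ of unit cubes, let $U^*$ and $U^+$ be $U$ enlarged by one and by three layers of unit cubes. Let $1/b\ge s+4$ be an integer, and let $k_l$ be the $l$-fold convolution of the uniform density on $[-b/2,b/2]$. Define

$$Su(x)=\sum_I\Big(\int_Iu\Big)\,k_{s+2}^{\otimes d}(x-c_I),$$

where $I$ runs over the $b$-cubes and $c_I$ is the center of $I$. This is a smooth version of the frequency polygon. A Poisson process with intensity $Sg\in C^s$ can be simulated from the counts $N(I)$ alone, by drawing $N(I)$ points from each density $k_{s+2}^{\otimes d}(\cdot-c_I)$.

**Lemma 4.** (a) For $u\in C^s$ and every unit cube $Q$,

$$D(Su)\le D(u),\qquad|Su|_Q\le|u|_{Q^*},\qquad\int_Q|Su-u|\le Cb\,|u|_{Q^*}.$$

(b) Let $N'$ be a Poisson process with intensity $\varepsilon g$, where $0<\varepsilon<1$. There is an estimate $p\in\mathcal G$, equivariant under integer translations, whose restriction to $Q^*$ depends only on the restriction of $\Pi_1N'$ to $Q^+$, and such that

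$$|p|_{Q^*}\le C_\varepsilon N'(Q^+),\qquad E|p-g|_{Q^*}+EA(Sp;Q)\le C_\varepsilon J(g;Q^+).$$

The constants do not depend on $b$.

**Proof.** (a) For $d=1$ and $l\le s$, summation by parts gives

$$(Su)^{(l)}=\sum_Ib\,(u^{(l)}*k_{l+1})(c_I+lb/2)\;k_{s+2-l}(\cdot-c_I-lb/2).$$

The translates of $bk_{l+1}$ by $b\mathbb Z$ sum to 1. So the right side results from $u^{(l)}$ by a positive, mass-preserving operator that moves mass by at most $(s+3)b/2$. Tensor products give the first two claims. Since $S$ reproduces constants, the third follows from the Poincaré inequality on cubes of side $(s+4)b$.

(b) Put $\tilde g=\Pi_1N'/\varepsilon$. For each unit cube $Q$, choose a nonnegative $C^s$ function $P_Q$ on the closure of $Q^*$ that minimizes

$$\int_{Q^*}|P-\tilde g|+D(P;Q^*)$$

up to a factor 2. If the infimum is zero, then $\tilde g$ is a nonnegative polynomial of total degree less than $s$ on $Q^*$, and we take $P_Q=\tilde g$. Up to translation there are only countably many possible inputs, so the choice can be made measurably and equivariantly. Comparison with $P=0$ and with $P=g$, together with (6) and (10), gives

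$$|P_Q|_{Q^*}\le C_\varepsilon N'(Q^*),\qquad E|P_Q-g|_{Q^*}\le C_\varepsilon J(g;Q^*).$$

Let $p=\sum_Q\psi_QP_Q$, where the $\psi_Q\ge0$ are translates of one smooth function, are supported in the interior of $Q^*$, and sum to 1. The bounds on $p$ and $p-g$ follow. Finally, $A(Sp;Q)\le|Sp|_Q^{1/2}\le C_\varepsilon\sqrt{N'(Q^+)}$. Apply the Poisson bound $E\sqrt Y\le\min(\lambda,\sqrt\lambda)$ and (10). ■

**Lemma 5.** Let $|\tau|<1$ and $v\in\mathcal G$, and let the blocks $U_j$ be the cubes of a grid of side $T\ge3$. Let $\mathcal G_j$ be the set of nonnegative $C^s$ functions on $\overline{U_j}$ that equal $v$ within distance $1/2$ of $\partial U_j$. There are numbers $V_j$ and estimators $\delta_j\ge0$ based on a Poisson process in $U_j$, both determined by the restriction of $v$ to $U_j$, such that

$$E_u\int_{U_j}\rho_\tau(\delta_j-u)\le V_j+\gamma(\tau)J(u;U_j)\quad\text{for all intensities }u\in\mathcal G_j,\tag{13}$$

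$$V_j\ge-\gamma(\tau)J(v;U_j),\qquad\sum_jV_j\le0.\tag{14}$$

If $v=0$ on $U_j$, then $\delta_j=0$ on the empty configuration.

**Proof.** Let $V_j$ be the supremum of $r_\tau(\pi)-\gamma(\tau)E_\pi J(u;U_j)$ over priors $\pi$ on $\mathcal G_j$, with observation and loss confined to $U_j$. The point mass at $v$ gives the first part of (14). If $v=0$ on $U_j$, the members of $\mathcal G_j$ extend by zero to members of $\mathcal G$, so $V_j=0$ by (3).

Only finitely many other blocks exist. Choose a prior on $\mathcal G_j$ for each of them, draw independently, and extend by zero. The resulting function agrees with $v$ near every block boundary, so it belongs to $\mathcal G$. Both the Bayes risk and $J$ add over the blocks. Hence (3) gives $\sum_jV_j\le0$, and every $V_j$ is finite.

Let $u_1,u_2,\dots$ be dense in $\mathcal G_j$ for the metric $\|u-u'\|+|J(u;U_j)-J(u';U_j)|$. The loss is convex. So the minimax theorem for a finite parameter set gives an estimator that satisfies (13) for $u_1,\dots,u_k$ with an additional term $1/k$.

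Any sequence of nonnegative random variables has convex combinations of its tails that converge almost surely in $[0,\infty]$ (Delbaen and Schachermayer (1994), Lemma A1.1). Apply this under the product of the unit rate Poisson law and the uniform law on $U_j$, and call the limit $\delta_j$. Convexity and Fatou's lemma give (13) for all $u_k$.

For general $u$, take a sequence from the dense set that converges to $u$ in the metric and almost everywhere. The Poisson likelihoods then converge almost everywhere, and Fatou's lemma gives (13) again. Infinite values of $\delta_j$ occur only on a set that is null for every $u$, and we replace them by 0. The last claim is (13) for $u=0$. ■

**Lemma 6.** For $|\tau|<1$ and $\varepsilon>0$ there is a local rule $\Psi$ such that, for all $g$,

$$E\int\rho_\tau(\Psi(N)-g)\le(\gamma(\tau)+\varepsilon)J(g),\qquad\operatorname{Var}\int\rho_\tau(\Psi(N)-g)\le C_\Psi M(g).\tag{15}$$

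Moreover, for each unit cube $Q$ there is a number $c_Q=c_Q(g)$ with

$$E\Big(\int_Q\rho_\tau(\Psi(\nu)-g)-c_Q\Big)^2\le C_\Psi M(g;W_Q),\tag{16}$$

both for $\nu=N$ and for the counting measure $\nu$ of an i.i.d. sample with mean measure $g$.

**Proof.** It suffices to obtain $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Write the intensity of the data as $(1+\varepsilon)g$. Split the data by thinning into independent processes $N$ and $N'$ with intensities $g$ and $\varepsilon g$. We estimate $g$. The parameters $T,a,L,m_0,b$ will be chosen in this order, with $T$, $1/a$ and $a/(sb)$ integers.

*Construction.* For $z\in\{0,\dots,T-1\}^d$ consider the blocks $U_j=z+Tj+[0,T)^d$. Let $0\le\chi\le1$ be smooth and periodic on this grid, with derivatives bounded independently of $T$. Let it vanish within distance $1/2$ of the block boundaries and equal 1 at distance at least 1 from them. Call a unit cube a *boundary cube* if it touches a block boundary.

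Take $p$ from Lemma 4 and apply Lemma 5 with $v=Sp$, making the same choices for blocks whose data are translates of each other. Put

$$g'=\chi Sg+(1-\chi)Sp=Sg+(1-\chi)S(p-g).$$

The restriction of $g'$ to each block belongs to $\mathcal G_j$. Given $N'$, simulate a Poisson process with intensity $g'$ as follows. Generate the process with intensity $Sg$ from the counts of $N$, thin it by $\chi$, and add independent points with intensity $(1-\chi)Sp$. Apply $\delta_j$ to the result, and put $\delta=\delta_j+p-Sp$ on $U_j$.

Let $K_j=(N+N')(U_j^+)$. On $U_j$, let $\tilde\delta(x)$ be the point nearest to $\delta(x)$ in the interval with center $\Pi_aN(x)$ and radius $L\sqrt{K_j}$. If $K_j=0$, then $\tilde\delta=\delta=0$ on $U_j$. Write $M_j=M(g;U_j^+)$ and $J_j=J(g;U_j^+)$, so that $\sum_jJ_j\le CJ(g)$.

*Risk before truncation.* On $U_j$,

$$\delta-g=(\delta_j-g')+(g'-Sg)+(S-\mathrm{Id})(g-p).$$

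We have $g'=Sg$ outside the boundary cubes. On a boundary cube $Q$,

$$|g'-Sg|_Q\le C|p-g|_{Q^*},\qquad A(g';Q)\le A(Sg;Q)+A(Sp;Q).$$

Let $J_j^\partial$ be the sum of $J(g;Q^+)$ over the boundary cubes in $U_j$. Since $\rho_\tau$ is 2-Lipschitz, (13) and Lemma 4 give

$$E\int_{U_j}\rho_\tau(\delta-g)\le EV_j+\gamma(\tau)J(Sg;U_j)+C_\varepsilon J_j^\partial+C_\varepsilon bJ_j.\tag{17}$$

*Cost of truncation.* Projecting two numbers onto an interval does not increase $\rho_\tau$ of their difference. So truncation increases the pointwise loss by at most

$$2\big(|\Pi_aN-g|-L\sqrt{K_j}\big)^+\,I_{\{K_j\ge1\}}.$$

Let $Z=\sup_{U_j}|\Pi_a(N-g)|$. By (7), $EZ^2\le C_{a,T}M_j$ and $EZ^4\le C_{a,T}(M_j+M_j^2)$. Also $E[K_j^{-1};K_j\ge1]\le2/M_j$ and $(Z-y)^+\le Z^2/y$ for $y>0$. Use the second moment if $M_j\le1$, and the Cauchy–Schwarz inequality otherwise. This gives

$$E\big[(Z-L\sqrt{K_j})^+;K_j\ge1\big]\le C_{a,T}L^{-1}\min(M_j,\sqrt{M_j}).$$

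By (8) and (10), truncation adds at most $(Ca^s+C_{a,T}/L)J_j$ to (17).

*Blocks with $M_j\ge m_0$.* By (10), $J_j$ is at least a positive multiple of $\sqrt{M_j}$, and in particular is bounded below, with constants depending on $m_0$. Lemma 4(a) and (6) therefore give

$$A(Sg;U_j)-A(g;U_j)\le\Big(T^d\int_{U_j}|Sg-g|\Big)^{1/2}\le C_T\sqrt{b(M_j+J_j)}\le C_{T,m_0}\sqrt b\,J_j .$$

*Blocks with $M_j<m_0\le1$.* Here we do not use (17). Since $|\tilde\delta|\le|\Pi_aN|+LK_j$, the risk on $U_j$ is at most $C_{T,L}M_j$. Lemma 4 gives $J(Sp;U_j)\le C_{\varepsilon,T}K_j$, so $EV_j\ge-C_{\varepsilon,T}M_j$. By (11), the risk on $U_j$ is at most $EV_j+C_{\varepsilon,T,L}m_0^\beta J_j$.

*Summation.* The bound $V_j\ge-C_{\varepsilon,T}K_j$ holds for all blocks. Hence sum and expectation may be interchanged, and $\sum_jEV_j\le0$ by (14). Also $D(Sg)\le D(g)$. A given unit cube is a boundary cube for at most a fraction $2d/T$ of the shifts $z$. (Averaging over the position of a cutoff is De Giorgi's device from the calculus of variations.) For uniformly random $z$, the total risk of $\tilde\delta$ is thus at most

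$$\Big(\gamma(\tau)+\frac{C_\varepsilon}T+Ca^s+\frac{C_{a,T}}L+C_{\varepsilon,T,L}m_0^\beta+C_{\varepsilon,T,m_0}\sqrt b\Big)J(g).$$

Choose the parameters in the stated order so that each of the last five terms is at most $\varepsilon$.

Average $(1+\varepsilon)\tilde\delta$ over all randomization, given the counts of $\nu=N+N'$ in the $b$-cubes, and take the positive part. This defines a local rule $\Psi$ whose window is $Q$ enlarged by $T+3$ layers. It satisfies the first part of (15), with $C\varepsilon$, for the intensity $(1+\varepsilon)g$.

*Second moments.* Let $g$ again denote the mean measure of the data $\nu$. By construction,

$$|\Psi(\nu)-(\Pi_a\nu)^+|\le2L\sqrt{\nu(W_Q)}\quad\text{on }Q .$$

Poisson and binomial variances do not exceed the means. So (7) gives (16) with $c_Q=\int_Q\rho_\tau((\Pi_ag)^+-g)$. In the Poisson case, cubes with disjoint windows have independent losses, and the variance bound in (15) follows. ■

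**Lemma 7.** Let $\varepsilon>0$. For all large $n$ and all $h>0$ there is a bona fide estimator, based on a Poisson process with intensity $nf$, whose expected error is at most $(\gamma^*+\varepsilon)J_{n,h}(f)$ for all $f\in\mathcal F$.

**Proof.** After rescaling we must estimate $g=nh^df(h\,\cdot)$ by a nonnegative function of mass $n$. Fix an integer $l\ge2$. For integers $|k|<l$, let $\Psi_k$ be the estimate of Lemma 6 with $\tau_k=k/l$ and accuracy $1/l$. Put

$$L_k=\|\Psi_k-g\|,\qquad e_k=\int\Psi_k-n,\qquad V=\max_k(L_k+\tau_ke_k).$$

The $e_k$ are observable, and $L_k+\tau_ke_k=\int\rho_{\tau_k}(\Psi_k-g)$. By (15), $EV\le(\gamma^*+1/l)J(g)+C_l\sqrt n$. Note that $|e_k|\le L_k\le V$ whenever $\tau_ke_k\ge0$.

Suppose that $e_k\ge0\ge e_{k+1}$ for some $k$. Choose $w\in[0,1]$ with $we_k+(1-w)e_{k+1}=0$. Then $w\Psi_k+(1-w)\Psi_{k+1}$ has mass $n$, and its error is at most

$$V-w\tau_ke_k-(1-w)\tau_{k+1}e_{k+1}=V+we_k/l .$$

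Either $\tau_k\ge0$ or $\tau_{k+1}\le0$, so $we_k=(1-w)|e_{k+1}|\le V$.

If there is no such $k$, then $e_{l-1}>0$ or $e_{1-l}<0$. For that index $k$ we have $\tau_ke_k=(1-1/l)|e_k|$. Rescale $\Psi_k$ to mass $n$, or replace it by a fixed nonnegative function of mass $n$ if it vanishes. The error is at most $L_k+|e_k|\le V+|e_k|/l$.

In both cases the error is at most $(1+1/l)V$. Take $l$ large and use (12). ■

It remains to choose $h$ from the data without losing a constant factor. For this we estimate the errors of the candidates more accurately than the plug-in method does. The idea of estimating $L_1$ distances by approximation comes from Lepski, Nemirovski and Spokoiny (1999); see Jiao, Han and Weissman (2018) for discrete distributions. We need a one-sided version.

**Lemma 8.** Let $0<\eta<1/4$. For each $q\ge0$ there are functions $u_q^+,u_q^-$ on $\{0,1,\dots\}$ that vanish at 0, are Lipschitz with constant $C_\eta$, and satisfy

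$$-\eta|\lambda-q|\le\pm\big(Eu_q^\pm(Y)-\min(\lambda,q)\big)\le\min(2\lambda,\eta\sqrt\lambda)+\eta|\lambda-q|\tag{18}$$

for every $\lambda\ge0$, where $Y$ is Poisson with mean $\lambda$.

**Proof.** *Large $q$.* Let $Z$ be standard normal. Gaussian convolutions of smooth compactly supported functions are dense in $C_0(\mathbb R)$, since a measure annihilating them has zero Fourier transform. So there is such a function $w$ with

$$\big|E[\min(x+Z,0)+w(x+Z)]-\min(x,0)\big|\le\eta/4\quad\text{for all }x .$$

Put

$$u_q^\pm(y)=\min(y,q)+\sqrt q\,w\Big(\frac{y-q}{\sqrt q}\Big)\pm\frac\eta2\sqrt y .$$

These functions are uniformly Lipschitz and vanish at 0 for large $q$. The middle term of (18) is at most $2\sqrt\lambda+\sqrt q\sup|w|$ in absolute value, and $\sqrt\lambda\le\sqrt q+|\lambda-q|/\sqrt q$. Hence there is $K$ such that (18) holds for large $q$ whenever $|\lambda-q|>K\sqrt q$.

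On $|\lambda-q|\le K\sqrt q$, the central limit theorem shows that the middle term divided by $\sqrt\lambda$ lies in $[\eta/4-o(1),3\eta/4+o(1)]$, uniformly as $q\to\infty$. This settles all $q$ above some $q_0$.

*Bounded $q$.* For $q'>0$, the function $\min(\lambda,q')/(1-e^{-\lambda})$ is positive and continuous on $[0,\infty]$. By uniqueness of Laplace transforms, the functions $e^{-c\lambda}$, $0\le c\le1$, span a dense subspace of $C[0,\infty]$. Moreover,

$$(1-e^{-\lambda})e^{-c\lambda}=E\big[(1-c)^Y-(-c)^Y\big],$$

and the bracket is bounded and vanishes at $Y=0$. So for any $\eta'>0$ there are bounded functions $u^\pm$, vanishing at 0, whose means lie between $\min(\lambda,q')$ and $(1\pm\eta')\min(\lambda,q')$ for all $\lambda$. For $q'=0$ take $u^\pm=0$.

For $q\le q_0$, round $q$ to a multiple $q'$ of $\eta^2/4$, upward for $u_q^+$ and downward for $u_q^-$. Take $\eta'=\eta/(2\sqrt{q_0+1})$. The rounding error and the approximation error both have the required sign, and each is at most $\min(\lambda,\eta\sqrt\lambda/2)$. Only finitely many functions are used, so they have a common Lipschitz constant. ■

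**Lemma 9.** Let $f\in\mathcal F$ and $J_{n,h}(f)\le c_0$. Let $h_0$ be the smallest distance between two points of a Poisson process with intensity $nf$, with $h_0=1$ if there is no pair. Then

$$P\big(|\log(h_0/h)|>\log^2n\big)\le C_{c_0}/n .$$

**Proof.** All constants here may depend on $c_0$. Let $t=he^{-\log^2n}$. Applying (7) and (8) to $\Pi_{\sqrt{th}}f$ shows that every ball of radius $t$ has probability at most $C(t/h)^{d/2}+C(t/h)^{s/2}$. So the expected number of pairs within distance $t$ is at most $Cn^2e^{-(\log^2n)/2}$.

Next let $t=c_1h$, and sum (9) for $f$ over the $t$-cubes with $\lambda_Q=n\mu(Q)\le c_2$. Their total probability is at most $C\sqrt{c_2}\,c_1^{-d/2}+Cc_1^s$, which is at most $1/2$ for suitable constants $c_1,c_2$. The probability that no $t$-cube holds two points is therefore

$$\prod_Q(1+\lambda_Q)e^{-\lambda_Q}\le e^{-n/C}.$$

Outside this event, $h_0\le c_1\sqrt d\,h$. ■

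**Proof of Theorem 2.** Let $\varepsilon\le1/2$, take the rule of Lemma 6 with $\tau=0$, and put $g=nh^df(h\,\cdot)$. We compare the sample with the Poisson process, one unit cube at a time. Let $p_Q=M(g;W_Q)/n$.

Suppose that $p_Q\le\varepsilon$. On configurations of $k$ points in $W_Q$, the likelihood ratio of the sample to the Poisson process is $P(Y'=n-k)/P(Y=n)$, where $Y$ and $Y'$ are Poisson with means $n$ and $n(1-p_Q)$. By Stirling's formula it is at most $(1+o(1))(1-\varepsilon)^{-1/2}\le1+\varepsilon$ for large $n$. The loss is nonnegative, so the risk on $Q$ grows by at most this factor.

At most $C_\Psi/\varepsilon$ cubes have $p_Q>\varepsilon$. On each of them the two risks differ by at most $C_\Psi\sqrt n$, by (16). Hence

$$E\|f_{n,h}-f\|\le(1+\varepsilon)(\gamma+\varepsilon)J_{n,h}(f)+C_{\Psi,\varepsilon}n^{-1/2}.$$

In view of (12), this gives (4) after renaming $\varepsilon$. The optimality of $\gamma$ follows from Lemma 3 with $r\to\infty$. ■

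**Proof of Theorem 1.** The lower bounds follow from Lemma 3 with $r\to\infty$. We prove the two upper bounds together, writing $c_s$ for $\gamma$ or $\gamma^*$ at order $s$.

Fix an integer $\bar s$ and a small $\varepsilon>0$. Constants $C$ may now depend on $\bar s$. Let $\kappa\le\varepsilon$ be a power of 2, and put $\eta=\varepsilon^{3/2}\kappa^d$. Suppose first that we observe independent Poisson processes $N$ and $N'$ with intensities $nf$ and $mf$, where $m=\varepsilon n$. Let $\Gamma_t$ denote averaging over $t$-cubes.

*Candidates.* For $s\le\bar s$ and $h>0$, Lemma 6 with $\tau=0$, or Lemma 7, gives an estimator $\psi_{s,h}$ based on $N$. For large $n$ and $f\in\mathcal F$ at order $s$, its expected error is at most $(c_s+\varepsilon)J_{n,h}(f)$. Let $\bar h$ be the largest power of 2 not exceeding $h$. Let $p=\Pi_{\bar h}N/n$, taken at order $s$, and put

$$\varphi_{s,h}=p+\Gamma_{\kappa\bar h}(\psi_{s,h}-p).$$

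This function has the same integral as $\psi_{s,h}$. On each $\kappa\bar h$-cube it is a polynomial of degree less than $\bar s$ in each variable. We have

$$\varphi_{s,h}-f=\Gamma_{\kappa\bar h}(\psi_{s,h}-f)+(\mathrm{Id}-\Gamma_{\kappa\bar h})(p-f).$$

By (6) and equivalence of norms on polynomials, every $\bar h$-cube $Q$ satisfies

$$\bar h\int_Q|\nabla(p-f)|\le C\int_Q|p-f|+C\bar h^sD(f;Q).$$

The Poincaré inequality and (10) now give

$$E\|\varphi_{s,h}-f\|\le(c_s+C\varepsilon)J_{n,h}(f).\tag{19}$$

From now on let $f\in\mathcal F$ at some order $s\le\bar s$, which the procedure does not know. Put $d_t(\varphi)=\|\Gamma_t(\varphi-f)\|\le\|\varphi-f\|$. Suppose that $\varphi$ is a polynomial of the above degree on each $a$-cube. Then so is $v=\varphi-\Pi_af$, and hence $\|v-\Gamma_{\kappa a}v\|\le C\kappa\|v\|$. With (8) this gives

$$\|\varphi-f\|\le(1+C\kappa)\,d_{\kappa a}(\varphi)+Ca^sD(f).\tag{20}$$

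*Estimated errors.* For a $t$-cube $Q$ put $q(Q)=m(\int_Q\varphi)^+$, and define

$$\Lambda_t^\pm(\varphi)=1+\|\Gamma_t\varphi\|-\frac2m\sum_Qu^\mp_{q(Q)}(N'(Q)).$$

Replacing each summand by $\min(m\mu(Q),q(Q))$ gives exactly $d_t(\varphi)$. So Lemma 8 yields, conditionally on $N$,

$$\begin{aligned}(1-2\eta)d_t&\le E\Lambda_t^+\le(1+2\eta)d_t+e_t,\\(1-2\eta)d_t-e_t&\le E\Lambda_t^-\le(1+2\eta)d_t,\end{aligned}\tag{21}$$

where

$$e_t=2\sum_Q\min\big(2\mu(Q),\eta\sqrt{\mu(Q)/m}\big)\le C\eta\frac{A(f)}{\sqrt{mt^d}}+Ct^sD(f).$$

The last inequality holds because, by (9), each cube satisfies $\mu(Q)\le Ct^sD(f;Q)$ or $\sqrt{\mu(Q)}\le Ct^{-d/2}A(f;Q)$. The summands of $\Lambda_t^\pm$ are independent Lipschitz functions of Poisson counts, so its conditional variance is at most $C_\eta/m$.

*Selection.* Compute $h_0$ of Lemma 9 from $N$. Let $H$ consist of the numbers $h=e^{\varepsilon k}$, $k\in\mathbb Z$, with $|\log(h/h_0)|\le\log^2n$. Put $t(h)=\kappa^2\bar h$. Among the candidates $\varphi=\varphi_{s',h}$ with $s'\le\bar s$ and $h\in H$, let $\hat\varphi$ minimize

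$$\operatorname{crit}(\varphi)=\max\Big\{\Lambda^+_{t(h)}(\varphi),\ \max_{h'\in H}\Lambda^-_{t(h')}(\varphi)\Big\}.$$

This comparison across resolutions is in the spirit of Goldenshluger and Lepski (2011), with one-sided estimates in place of a penalty.

In the unrestricted case, output $\hat\varphi$ if $\|\hat\varphi\|\le2$ and $0$ otherwise. This does not increase the error. In the bona fide case $\int\hat\varphi=1$, and we output $\hat\varphi^+/\int\hat\varphi^+$. Its error is at most $2\int(\hat\varphi-f)^+=\|\hat\varphi-f\|$, as observed by Devroye and Györfi (1985).

In both cases the error of the output is at most 3. We may therefore assume that $n^{-\beta}B(f)\le3/\gamma$, the desired bound being trivial otherwise.

*Analysis.* Choose $h_*=e^{\varepsilon k}$ with $J_*:=J_{n,h_*}(f)\le(1+C\varepsilon)n^{-\beta}B(f)$, and put $\varphi_*=\varphi_{s,h_*}$. By Lemma 9, $h_*\in H$ except with probability $C/n$. The choice of $\eta$ and $\kappa$ gives $e_*:=e_{t(h_*)}\le C\varepsilon J_*$.

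Let $\Delta$ be the largest absolute deviation of the statistics in the criterion from their conditional means. There are at most $C_\varepsilon\log^4n$ of them, so $E\Delta\le C_{\varepsilon,\eta}n^{-1/2}\log^2n$. If $h_*\in H$, then (21) gives

$$\operatorname{crit}(\hat\varphi)\le\operatorname{crit}(\varphi_*)\le(1+2\eta)\|\varphi_*-f\|+e_*+\Delta .$$

Let $\hat h$ be the selected binwidth and put $h=\min(\hat h,h_*)$. Use $\Lambda^+_{t(\hat h)}$ if $\hat h\le h_*$, and $\Lambda^-_{t(h_*)}$ otherwise. In either case (21) gives

$$(1-2\eta)\,d_{t(h)}(\hat\varphi)\le\operatorname{crit}(\hat\varphi)+e_*+\Delta .$$

Dyadic grids are nested, so (20) applies to $\hat\varphi$ with $a=\kappa\bar h\le\kappa h_*$. Therefore

$$\|\hat\varphi-f\|\le(1+C\varepsilon)\|\varphi_*-f\|+C\varepsilon J_*+C\Delta .$$

By (19) and (12), the expected error of the output is at most $(c_s+C\varepsilon)n^{-\beta}B(f)$ for all $n$ above a threshold that does not depend on $f$ or on $s\le\bar s$.

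*Fixed sample size.* Given $n$ observations, generate the two Poisson processes from them with total mean $n-n^{2/3}$. If more than $n$ points are required, output a fixed density. This event has probability $o(1/n)$, so the bound is unchanged up to a factor $1+o(1)$.

Finally, for each $\bar s$ choose $\varepsilon$ with $C\varepsilon\le1/\bar s$, and let $\bar s$ grow sufficiently slowly with $n$. The resulting sequence of estimators attains $c_s$ for every $s$. ■
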